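# Optimal Effectivity of Energy Norm Error Bounds for Parabolic Reduced Basis Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certified reduced basis methods for parabolic partial differential equations bound the energy norm of the error by a dual norm of the residual, at the price of one elliptic solve per affine residual term. This paper determines how sharp such bounds can be made. We consider symmetric coercive problems with fixed coercivity, continuity, and Poincaré constants, discretized by $K$ backward Euler steps on the unit time interval. The standard bound has worst-case effectivity of order $K$. We construct an online-efficient bound that uses $n$ shifted elliptic solves per residual term and has effectivity $O(K^{1/(3n)})$ for every reduced space and every input. We then prove a matching lower bound for all deterministic procedures that access the finite element problem through inner products and $n$ adaptively chosen offline rounds of solves with nonnegative shifts. The constants are independent of $n$ and $K$. In this model, a single solve therefore gives $K^{1/3}$ and no better, and $\Theta(\log K)$ rounds are necessary and sufficient for an effectivity independent of the time step.

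**Key words.** model reduction, reduced basis methods, parabolic equations, error bounds, effectivity, lower bounds, Stieltjes functions

**AMS subject classifications.** 35K10, 65M15, 65F60, 65Y20, 30E05

## 1. Introduction

Reduced basis (RB) models replace expensive finite element (FE) solves in design, control, and inverse problems governed by partial differential equations. A posteriori error bounds decide where these models may be trusted and when they must be enriched. The ratio of a bound to the true error, called its effectivity, therefore matters: a pessimistic bound requests FE solves that are not needed.

For coercive elliptic problems, the effectivity of the residual bound is controlled by the coercivity and continuity constants [14]. For parabolic problems, the standard energy norm bound is due to Grepl and Patera [4]. Qian, Grepl, Veroy, and Willcox [12] use it to certify costs and gradients in a trust region method. They point out in subsection 3.1.2 of that paper that lower bounds for the error are not known in the parabolic case, and that such bounds are relevant to the convergence of greedy algorithms (see also [5]). We resolve this question for the energy norm of the state error.

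Several earlier approaches give sharper estimates by changing the setting. Space-time methods [16, 7] use a stronger norm, which includes the time derivative of the error. Hierarchical estimators [6] require a saturation property, and estimators built on an auxiliary reduced error equation [3] depend on the accuracy of that second model. For FE discretizations of the heat equation, Smears [15] identifies the energy error with a dual norm of the residual that is generally not computable. He proves efficiency of an equilibrated flux estimator under conditions on the mesh and time step. To our knowledge, none of this work determines the energy norm effectivity that a given number of solves can guarantee.

After fixing the setting in section 2, we prove two main results. Both concern the backward Euler scheme for symmetric coercive problems, and $\kappa$ denotes the reciprocal of the dimensionless time step.

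1. Section 3 gives an online-efficient bound that uses $n$ elliptic solves per residual term and has effectivity at most $2\beta(1+2\kappa)^{1/(3n)}$. Here $\beta$ measures the equivalence of the energy inner product with a fixed reference inner product. No assumption is made on the reduced space, the mesh, or the input.
2. Section 4 shows, for dimensionless final time at least one, that the standard bound can have effectivity of order $\kappa$. It also shows that no deterministic procedure with $n$ rounds of shifted solves (Definition 1) can guarantee less than $c\kappa^{1/(3n)}$, where $c>0$ is absolute. The examples have a constant input and a reduced space spanned by exact snapshots.

Some of our tools are borrowed. The frequency-dependent operator in Lemma 2 has the same form as the blocks of the time-parallel preconditioner of Neumüller and Smears [11], and the lemma is a discrete relative of the identity in [15]. Shifted solves are the basis of rational Krylov methods for Stieltjes functions [10]. Pairs of spectral measures with equal moments are used in [2] to prove lower bounds for polynomial Krylov methods. Our measures are constructed through the classical exponential representation of Stieltjes functions [1, 9].

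## 2. Problem formulation

### 2.1. Preliminaries

We use the setting of [12] in matrix form. The FE space is $X=\mathbb R^{\mathcal N}$, with norm $\|v\|_X^2=v^T\mathbb Xv$ and dual norm $\|r\|_{X'}^2=r^T\mathbb X^{-1}r$. The matrix $\mathbb X$ and the mass matrix $M$ are symmetric positive definite. For $\mu\in\mathcal D\subset\mathbb R^P$, the stiffness matrix and the load are

$$A(\mu)=\sum_{q=1}^{Q_a}\Theta_a^q(\mu)A^q,\qquad f(\mu)=\sum_{q=1}^{Q_f}\Theta_f^q(\mu)f^q,$$

with symmetric $A^q$. We assume that, as quadratic forms,

$$M\le\mathbb X,\qquad \beta^{-1}\mathbb X\le A(\mu)\le\beta\,\mathbb X,\tag{1}$$

where $\beta\ge1$ is known and may depend on $\mu$.

The first inequality fixes the unit of time. If only $\lambda_0M\le\mathbb X$ is known, we replace $M$ by $\lambda_0M$ and $\Delta t$ by $\lambda_0\Delta t$, which changes neither the scheme nor any effectivity. We set

$$t_f=K\Delta t,\qquad \kappa=1/\Delta t,\qquad \partial v^k=(v^k-v^{k-1})/\Delta t.$$

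Thus $\kappa=K$ when $t_f=1$. The letters $c$ and $C$ denote positive absolute constants, and $F\asymp G$ means $cG\le F\le CG$.

### 2.2. Reduced basis approximation

Given an input $y^1,\dots,y^K$, the FE solution satisfies

$$M\partial u^k+A(\mu)u^k=f(\mu)y^k,\qquad 1\le k\le K,\qquad u^0=0.$$

Let $u_N^k$ be its Galerkin approximation in $X_N=\operatorname{span}\{\zeta_1,\dots,\zeta_N\}$. The error $e^k=u^k-u_N^k$ solves

$$M\partial e^k+A(\mu)e^k=r^k,\qquad e^0=0,\tag{2}$$

where $r^k=f(\mu)y^k-M\partial u_N^k-A(\mu)u_N^k$. The residual has the expansion

$$r^k=\sum_{q=1}^{Q}\chi_q^k(\mu)\,g_q,\qquad Q=Q_f+(Q_a+1)N.\tag{3}$$

The *residual terms* $g_q$ are the vectors $f^q$, $A^q\zeta_i$, and $M\zeta_i$, and the coefficients are available online. The energy norm is

$$|||e|||^2=(e^K)^TMe^K+\Delta t\sum_{k=1}^K(e^k)^TA(\mu)e^k.$$

For any right-hand side in (2), the standard bound ([4], [12, Lemma 8]) is

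$$|||e|||\le\Delta_0:=\Big(\beta\,\Delta t\sum_{k=1}^K\|r^k\|_{X'}^2\Big)^{1/2}.\tag{4}$$

A better coercivity lower bound than $1/\beta$ reduces $\Delta_0$ by a factor of at most $\beta$. To evaluate (4), one solves with $\mathbb X$ once per residual term and stores the numbers $g_p^T\mathbb X^{-1}g_q$.

### 2.3. Admissible procedures

Our lower bound allows considerably more general offline work.

**Definition 1.** *An $n$-round procedure is a deterministic algorithm that is given $\Delta t$, $K$, $y$, $\mathcal D$, $\beta$, and the functions $\Theta_a^q$, $\Theta_f^q$. It maintains a list of vectors, initially $\zeta_1,\dots,\zeta_N$. Its only access to the FE problem is through the numbers*

$$(f^q)^Tv,\qquad v^TBw,\qquad B\in\mathcal B:=\{M,\mathbb X,A^1,\dots,A^{Q_a}\},$$

*for $v$ and $w$ in the list.*

*In round $j$, it uses the numbers seen so far to choose a shift $\sigma_j\in[0,\infty)$ and a matrix $B_j\in\{\mathbb X\}\cup\{A(\mu'):\mu'\in\mathcal D\}$. It appends $(B_j+\sigma_jM)^{-1}h$ for every $h$ of the form $f^q$ or $Bv$, with $B\in\mathcal B$ and $v$ in the list at the start of the round.*

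*After $n$ rounds, it is given $\mu$ and returns a number.*

The bound (4) is a one-round procedure with $\sigma_1=0$. The definition also permits nested solves, changes of reference parameter, and Galerkin models on the enlarged space. Computation with the resulting numbers is unrestricted.

## 3. A posteriori error estimation

### 3.1. A frequency representation of the error

Extend $r^k$ by zero for $k>K$, and define

$$\hat r(\theta)=\sum_{k\ge1}r^ke^{-\mathrm ik\theta},\qquad \omega(\theta)=2\kappa\,|\sin(\theta/2)|,\qquad \langle\varphi\rangle=\frac{\Delta t}{2\pi}\int_{-\pi}^{\pi}\varphi(\theta)\,d\theta.$$

For $\sigma,\sigma'\ge0$, let

$$\|r\|_{\sigma,\sigma'}^2=r^*(\mathbb X+\sigma M)^{-1}\mathbb X(\mathbb X+\sigma'M)^{-1}r.$$

Let $\phi_i$ be $M$-orthonormal eigenvectors with $\mathbb X\phi_i=\lambda_iM\phi_i$. Then $\lambda_i\ge1$ and

$$\|r\|_{\sigma,\sigma'}^2=\sum_i\frac{\lambda_i\,|\phi_i^Tr|^2}{(\lambda_i+\sigma)(\lambda_i+\sigma')}.\tag{5}$$

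In particular, $\|r\|_{0,0}=\|r\|_{X'}$.

**Lemma 2.** *For any sequence $r^1,\dots,r^K$, the solution of (2) satisfies*

$$\beta^{-1}\mathcal E(r)\le|||e|||^2\le4\beta\,\mathcal E(r),\qquad \mathcal E(r):=\big\langle\|\hat r\|_{\omega,\omega}^2\big\rangle.$$

*Proof.* Write $A=A(\mu)$, continue (2) to all $k>K$, and set $S=\Delta t\sum_{k\ge1}(e^k)^TAe^k$. We first show that

$$S\le|||e|||^2\le2S.\tag{6}$$

It suffices to treat one mode $w^k$ of the pair $(A,M)$, with eigenvalue $\lambda$. Put $x=\lambda\Delta t$. The steps $k>K$ contribute

$$x|w^K|^2\sum_{j\ge1}(1+x)^{-2j}=\frac{|w^K|^2}{2+x}$$

to $S$, whereas the final time term of the energy norm is $|w^K|^2$. This gives the first inequality. The second follows from $1\le x+2/(2+x)$.

The symbol of $\partial$ is $d=(1-e^{-\mathrm i\theta})/\Delta t$, and $|\lambda+d|^2=\lambda^2+\lambda\Delta t\,\omega^2+\omega^2$. Parseval's identity therefore gives

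$$S=\langle\hat r^*T^{-1}\hat r\rangle,\qquad T=A+\Delta t\,\omega^2M+\omega^2MA^{-1}M.$$

Similarly,

$$\mathcal E(r)=\langle\hat r^*H^{-1}\hat r\rangle,\qquad H=\mathbb X+2\omega M+\omega^2M\mathbb X^{-1}M.$$

From (1) and $\Delta t\,\omega\le2$ we obtain $T\le\beta H$. From (1) and $2\omega M\le\mathbb X+\omega^2M\mathbb X^{-1}M$ we obtain $T\ge H/(2\beta)$. Hence $\beta^{-1}\mathcal E(r)\le S\le2\beta\mathcal E(r)$, and (6) completes the proof. ∎

### 3.2. Two-sided error bounds

Lemma 2 uses a different dual norm at each frequency. We approximate all of them with $n$ shifts. Set

$$\rho=(1+2\kappa)^{1/(3n)},\qquad z_0=1,\qquad z_j=\rho^{3j-1}\quad(1\le j\le n),\qquad \sigma_j=z_j-1.$$

The variable $s=1+\omega(\theta)$ ranges over $[1,\rho^{3n}]$. We divide this range into $2n$ bands and assign a pair of shifts and a weight to each, for $j=1,\dots,n$.

| Band | Pair $(\sigma,\sigma')$ | Weight $W$ |
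|---|---|---|
| $\rho^{3j-3}\le s<\rho^{3j-2}$ | $(\sigma_{j-1},\sigma_j)$ | $z_j/s$ |
| $\rho^{3j-2}\le s<\rho^{3j}$ | $(\sigma_j,\sigma_j)$ | $\max\{1,z_j/s\}^2$ |

Regarding $W$, $\sigma$, and $\sigma'$ as functions of $\theta$, we define

$$\Delta_n[r]=\Big(4\beta\,\big\langle W\,\|\hat r\|_{\sigma,\sigma'}^2\big\rangle\Big)^{1/2}.\tag{7}$$

**Theorem 3.** *Assume (1). For every $n\ge1$ and every right-hand side in (2),*

$$|||e|||\le\Delta_n[r]\le2\beta(1+2\kappa)^{1/(3n)}\,|||e|||.\tag{8}$$

*The standard bound satisfies $\Delta_0\le\beta(1+2\kappa)\,|||e|||$.*

*Proof.* We claim that on every band

$$\|\hat r\|_{\omega,\omega}^2\le W\|\hat r\|_{\sigma,\sigma'}^2\le\rho^2\|\hat r\|_{\omega,\omega}^2.\tag{9}$$

By (5) with $x=\lambda-1$, it suffices to show for the pair $(\sigma_i,\sigma_j)$ that

$$R(x):=\frac{(x+z_i)(x+z_j)}{(x+s)^2}\in[W/\rho^2,\,W]\qquad\text{for all }x\ge0.$$

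If $i=j$, then $R$ lies between $1$ and $(z_j/s)^2$, and $\rho^{-1}\le z_j/s\le\rho$. This proves the claim on bands of the second kind.

If $i=j-1$, then $z_i\le s\le z_j$, so $R\le z_j/s=W$. Since $(x+z_i)(x+z_j)\ge(x+\sqrt{z_iz_j})^2$, we also have $R\ge\min\{1,z_iz_j/s^2\}$. Consequently,

$$W/R\le\max\{z_j/s,\ s/z_i\}\le\rho^2.$$

This proves (9). Integrating it and applying Lemma 2 yields (8).

For the pair $(0,0)$, we have $R\ge(1+2\kappa)^{-2}$ at every frequency. Thus $\Delta_0^2\le\beta(1+2\kappa)^2\mathcal E(r)$, and Lemma 2 gives the last assertion. ∎

The bands of the first kind use inner products between solutions for two different shifts. With bands of the second kind alone, the same argument would give only the exponent $1/(2n)$.

The result extends to the adjoint problem of [12]. Let $D$ be the symmetric matrix of the quadratic cost term, with $\|Dv\|_{X'}\le\gamma_d\|v\|_X$. The dual error solves

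$$M\frac{e_{\rm du}^k-e_{\rm du}^{k+1}}{\Delta t}+A(\mu)e_{\rm du}^k=r_{\rm du}^k+2De^k,\qquad e_{\rm du}^{K+1}=0,$$

and its energy norm $|||\cdot|||_{\rm du}$ has the mass term at $k=1$.

**Corollary 4.** *The quantity $\Delta_n^{\rm du}=\Delta_n[r_{\rm du}]+2\beta\gamma_d\Delta_n[r]$ satisfies*

$$|||e_{\rm du}|||_{\rm du}\le\Delta_n^{\rm du}\le2\beta\rho\,\big(|||e_{\rm du}|||_{\rm du}+4\beta\gamma_d|||e|||\big).$$

*Proof.* Split $e_{\rm du}=e'+e''$ according to the two terms on the right-hand side. Time reversal conjugates $\hat r_{\rm du}$ up to a factor of modulus one, so it leaves (7) unchanged. Theorem 3 therefore applies to $e'$. By (4) and (1), $|||e''|||_{\rm du}\le2\beta\gamma_d|||e|||$. Both assertions now follow from the triangle inequality and (8). ∎

These quantities may replace the primal and dual energy bounds in the cost and gradient estimates of [12, Theorems 9 and 10]. The cost estimate also contains the $X'$-norm of the dual residual, which is still computed in the usual way.

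### 3.3. Computational procedure

Offline, we factorize the $n$ parameter-independent matrices $\mathbb X+\sigma_jM$ and compute

$$v_{j,q}=(\mathbb X+\sigma_jM)^{-1}g_q,\qquad 1\le j\le n,\quad 1\le q\le Q.$$

For a band $b$ with pair $(\sigma_i,\sigma_j)$ and $i\ge1$, we store $\Gamma^b_{pq}=v_{i,p}^T\mathbb Xv_{j,q}$. For the first band, we store $\Gamma^b_{pq}=g_p^Tv_{1,q}$, so the shift $\sigma_0=0$ needs no solve. We also precompute the scalar integrals

$$w_l^b=\frac1{2\pi}\int_{\{\theta:\,1+\omega(\theta)\in b\}}W(\theta)\cos(l\theta)\,d\theta,\qquad |l|<K.$$

Online, the expansion (3) gives

$$\Delta_n[r]^2=4\beta\,\Delta t\sum_b\sum_{k,l=1}^Kw^b_{k-l}\,(\chi^k)^T\Gamma^b\chi^l.$$

With fast Toeplitz multiplication, this costs $O(nQK(Q+\log K))$ operations, independently of $\mathcal N$. In particular, (7) is an $n$-round procedure that uses $n$ solves per residual term.

*Table 1. Upper bounds on the effectivity divided by $\beta$, from Theorem 3.*

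| $\kappa$ | Standard | $n=1$ | $n=2$ | $n=3$ |
|---|---|---|---|---|
| $10^2$ | 201 | 11.8 | 4.9 | 3.7 |
| $10^4$ | 20001 | 54.3 | 10.5 | 6.1 |
| $10^6$ | 2000001 | 252 | 22.5 | 10.1 |

These are worst-case guarantees. On a particular problem, $\Delta_0$ may be smaller than $\Delta_n$. The average primal effectivities reported for the parabolic tests in [12] are only about two to three.

## 4. Lower bounds on the effectivity

We construct pairs of problems that a procedure cannot distinguish but whose errors differ by a large factor.

### 4.1. Model problem

Choose frequencies $\omega_1,\dots,\omega_P\in[1,\kappa]$ such that the $3P$ numbers $i\omega_l$, $i=1,2,3$, are distinct. Let $\nu=\sum_j\nu_j\delta_{\lambda_j}$ be a nonzero positive measure with finitely many atoms in $[1,\infty)$. Put $\Lambda=\operatorname{diag}(\lambda_j)$ and $g=(\sqrt{\nu_j})_j$, and choose

$$0<\varepsilon\le\Big(2+6\int\lambda^{-1}d\nu\Big)^{-1}.\tag{10}$$

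A vector $v=(v_N,v_Z)\in X$ consists of $N=3P$ coordinates $v_{l,i}$, which form $v_N$, and one coordinate per atom, which form $v_Z$. We take

$$M=I,\qquad y^k=1,\qquad X_N=\{v:v_Z=0\},\qquad \mathcal D=\Big\{\mu\ge0:\sum_l\mu_l\le1\Big\}.$$

With $(b_1,b_2,b_3)=(1,-4,3)$, we define

$$\begin{aligned}
\|v\|_X^2&=\sum_{l,i}i\omega_l\,v_{l,i}^2+v_Z^T\Lambda v_Z,\qquad\qquad f^Tv=-\sum_{l,i}i\omega_l\,b_i\,v_{l,i},\\
v^TA(\mu)v&=\|v\|_X^2-\varepsilon\sum_{l,i}v_{l,i}^2+\varepsilon\sum_{l,i}\mu_l\,(v_{l,i}-g^Tv_Z)^2.
\end{aligned}\tag{11}$$

The basis of $X_N$ is fixed independently of $\nu$.

*Remark 5.* Problem (11) is a thermal network. By Lanczos tridiagonalization, we may take $\Lambda$ tridiagonal with negative off-diagonal entries and $g$ a positive multiple of the first unit vector. Its lowest eigenvector $\phi$ is then positive, and we scale it so that $g^T\phi=1$. The substitution $(v_Z)_j=\phi_jT_j$ gives $g^Tv_Z=T_1$ and

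$$v_Z^T\Lambda v_Z=\sum_j|\Lambda_{j,j+1}|\,\phi_j\phi_{j+1}(T_j-T_{j+1})^2+\lambda_{\min}\sum_j\phi_j^2T_j^2.$$

This is a mass-lumped one-dimensional fin with variable coefficients and lateral heat loss. Its root touches $3P$ lumped bodies, and the parameters are the contact conductances.

**Lemma 6.** *Problem (11) satisfies (1) with $\beta=2$. If $K\ge3P$, its FE trajectory at $\mu=0$ spans $X_N$. If $t_f\ge1$ and $\mu$ is the $l$th unit vector, then*

$$|||e|||^2\asymp\frac{\varepsilon^2}{\omega_l}\int\frac{\lambda}{(\lambda+\omega_l)^2}\,d\nu(\lambda).\tag{12}$$

The proof is given in Appendix A.1.

### 4.2. The standard bound

**Theorem 7.** *Let $\kappa\ge6$ and $t_f\ge1$. There are two problems of the form (11), with $P=1$ and $\mathcal N=4$, that have the same reduced matrices and the same numbers $g_p^T\mathbb X^{-1}g_q$, but whose errors at $\mu=1$ satisfy*

$$|||e^+|||\ge c\kappa\,|||e^-|||>0.$$

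*Every rigorous upper bound computed from these data, including (4), thus has worst-case effectivity at least $c\kappa$.*

*Proof.* Take $\omega_1=\kappa$, $\varepsilon=1/8$, $\nu^-=\delta_1$, and $\nu^+=\kappa\delta_\kappa$. The reduced matrices do not depend on $\nu$. Each residual term has the form $(h_N,\tau g)$, where the vector $h_N$ and the scalar $\tau$ do not depend on $\nu$. The numbers $g_p^T\mathbb X^{-1}g_q$ therefore involve $\nu$ only through $\int\lambda^{-1}d\nu$, which equals one for both measures.

The integrals in (12) are $(1+\kappa)^{-2}$ and $1/4$, respectively. A rigorous bound is at least $|||e^+|||$ on both problems, which gives the last assertion. ∎

### 4.3. Arbitrary procedures

Given shifts $\sigma_1,\sigma_2,\dots$, define

$$\pi_j(\lambda)=\prod_{i\le j}(\lambda+\sigma_i),\qquad \mathcal R_j=\{p/\pi_j^2:\ p\text{ a real polynomial},\ \deg p<2j\}.$$

These spaces are nested, and $\mathcal R_0=\{0\}$.

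**Lemma 8.** *Fix the frequencies and $\varepsilon$ in (11). Suppose that a procedure chooses $\sigma_1,\dots,\sigma_j$ on the problem with measure $\nu$. If another admissible measure has the same integrals on $\mathcal R_j$, then the procedure makes the same choices and sees the same numbers during its first $j$ rounds on both problems.*

*Proof.* We show by induction that each vector in the list after round $i\le j$ has the form $(v_N,\varphi(\Lambda)g)$, where $\varphi=p/\pi_i$ with $\deg p<i$, and where $v_N$ and $\varphi$ are the same for both problems. This holds initially with $\varphi=0$.

For two such vectors, the numbers in Definition 1 involve $\nu$ only through the integrals of $\varphi$, $\tilde\varphi$, $\varphi\tilde\varphi$, and $\lambda\varphi\tilde\varphi$. These functions belong to $\mathcal R_i$. The numbers therefore agree, and so does the next choice.

Suppose the assertion holds after round $i-1$. Every right-hand side in round $i$ then has the form $(h_N,\psi(\Lambda)g)$, where $\psi=p/\pi_{i-1}$ with $\deg p\le i-1$, and where $h_N$ and $\psi$ are the same for both problems. The $Z$-rows of the linear system give

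$$v_Z=\varphi(\Lambda)g,\qquad \varphi=\frac{\psi+\tau}{\lambda+\sigma_i}.$$

Here $\tau=0$ if $B_i=\mathbb X$, and $\tau=\varepsilon\sum_{l,i'}\mu'_l(v_{l,i'}-g^Tv_Z)$ if $B_i=A(\mu')$.

Eliminating $v_Z$ leaves a linear system for $(v_N,\tau)$. It has a unique solution because the full system does. The measure enters it only through the integrals of $\psi/(\lambda+\sigma_i)$ and $1/(\lambda+\sigma_i)$, which belong to $\mathcal R_i$. Thus $v_N$ and $\varphi$ agree for the two problems and have the required form. ∎

We will answer every procedure according to the single measure

$$d\nu_0(\lambda)=\frac{\sqrt3}{2\pi}(\lambda-1)^{-2/3}\,d\lambda\quad\text{on }(1,\infty),\qquad \int\frac{d\nu_0(\lambda)}{\lambda-1+z}=z^{-2/3}.\tag{13}$$

The next lemma shows that these answers leave the error undetermined at some frequency, whichever shifts are chosen. It is proved in Appendix A.2.

**Lemma 9.** *There are absolute constants $c_1>0$ and $C_1\ge1$ with the following property. Let $\sigma_1,\dots,\sigma_n\ge0$, and suppose that $\varrho:=e^{-13}\kappa^{1/(3n)}\ge2$. Then there are $s\in[1,\kappa]$ and positive measures $\nu^\pm$ on $[1,\infty)$ that have the same integrals as $\nu_0$ on $\mathcal R_n$ and satisfy*

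$$\int\frac{d\nu^\pm}{\lambda}\le C_1\kappa,\qquad \int\frac{\lambda\,d\nu^+}{(\lambda-1+s)^2}\ge c_1\varrho^2\int\frac{\lambda\,d\nu^-}{(\lambda-1+s)^2}>0.\tag{14}$$

We also use Richter's theorem [13]: given $d$ real functions integrable with respect to a positive measure on a set, there is a positive measure on that set with at most $d$ atoms and the same $d$ integrals.

**Theorem 10.** *Let $\kappa\ge6$, $t_f\ge1$, and $n\ge1$. For every $n$-round procedure, there are two problems and a parameter $\mu$ at which the procedure returns the same number, although*

$$|||e^+|||\ge c\,\kappa^{1/(3n)}\,|||e^-|||>0.\tag{15}$$

*Both problems have $\beta=2$, constant input, $P=\lfloor\log_4\kappa\rfloor+1$ parameters, $N=3P$, and $\mathcal N\le N+2n+2$. In both, $X_N$ is the span of the FE trajectory at $\mu=0$.*

*Proof.* Use (11) with $\omega_l=4^{l-1}$ and $\varepsilon=(2+6C_1\kappa)^{-1}$. Since $K\ge\kappa\ge3P$, all assertions of Lemma 6 apply. If $\varrho<2$, take $\nu=\delta_1$ in both problems. Then (15) holds for $c\le e^{-13}/2$. We may therefore assume $\varrho\ge2$.

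We define the shifts inductively. Given $\sigma_1,\dots,\sigma_j$ with $0\le j<n$, choose a finitely atomic measure that agrees with $\nu_0$ on $\mathcal R_j$ and on $1/\lambda$. It satisfies (10) because $\int\lambda^{-1}d\nu_0=1$. By induction and Lemma 8, the procedure chooses $\sigma_1,\dots,\sigma_j$ on this problem. Let $\sigma_{j+1}$ be its next choice. By the same lemma, this choice is identical for all admissible measures that agree with $\nu_0$ on $\mathcal R_j$.

Apply Lemma 9 to $\sigma_1,\dots,\sigma_n$. Replace each of $\nu^\pm$ by a measure with at most $2n+2$ atoms, preserving its integrals on $\mathcal R_n$ and its two integrals in (14). Both resulting problems satisfy (10), and Lemma 8 shows that the procedure cannot distinguish them.

Choose $l$ with $\omega_l\le s<4\omega_l$, and let $\mu$ be the $l$th unit vector. For $\lambda\ge1$,

$$\tfrac12(\lambda+\omega_l)\le\lambda-1+s\le4(\lambda+\omega_l).$$

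Hence (12) and (14) give $|||e^+|||^2\ge c\varrho^2|||e^-|||^2>0$, which is (15). ∎

**Corollary 11.** *Let $\kappa\ge6$ and $t_f\ge1$. Consider the $n$-round procedures that bound $|||e|||$ from above on every problem satisfying (1) with $\beta=2$. The infimum $\eta_n^*$ of their worst-case effectivities satisfies*

$$c\,\kappa^{1/(3n)}\le\eta_n^*\le6\,\kappa^{1/(3n)}\qquad\text{for all }n\ge1.$$

*To guarantee an effectivity $\eta>6$, at least $\log\kappa/(3\log(\eta/c))$ rounds are necessary, and $\lceil\log\kappa/(3\log(\eta/6))\rceil$ rounds suffice.*

*Proof.* Combine Theorems 3 and 10, using $1+2\kappa\le3\kappa$ and $4\cdot3^{1/3}<6$. ∎

Theorem 10 limits computable lower bounds in the same way. On one of the two problems, any rigorous lower bound from an $n$-round procedure underestimates the error by a factor of at least $c\kappa^{1/(3n)}$.

## 5. Conclusions

For backward Euler RB approximations of symmetric coercive parabolic problems, the best energy norm effectivity obtainable from $n$ rounds of shifted solves is of order $\kappa^{1/(3n)}$. The standard bound has worst-case effectivity of order $\kappa$, which is optimal for the data it stores. Shifting its one elliptic solve reduces this to $\kappa^{1/3}$. Removing the dependence on the time step requires logarithmically many rounds.

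The lower bound is specific to Definition 1. It does not cover randomized procedures, complex shifts, or methods that inspect individual FE coefficients, and we have not optimized its constant. The effectivity of the cost and gradient bounds, which [12] also leaves open, is not determined here.

## Appendix A. Proofs for the lower bounds

### A.1. Proof of Lemma 6

*Proof.* Clearly $M\le\mathbb X$. Since $(g^Tv_Z)^2\le(v_Z^T\Lambda v_Z)\int\lambda^{-1}d\nu$, we have

$$(1-\varepsilon)\mathbb X\le A(\mu)\le\Big(1+\varepsilon\Big(2+6\int\lambda^{-1}d\nu\Big)\Big)\mathbb X.$$

Thus (10) gives (1) with $\beta=2$.

At $\mu=0$, the system is diagonal and $u_Z=0$. The $(l,i)$ coordinate of $u^k-u^{k-1}$ is a nonzero constant times $(1+(i\omega_l-\varepsilon)\Delta t)^{-k}$. The bases of these powers are distinct, so the first $3P$ differences form an invertible scaled Vandermonde matrix. Hence the trajectory spans $X_N$.

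Now let $\mu$ be the $l$th unit vector, and put $\omega=\omega_l$ and $q_i=(1+i\omega\Delta t)^{-1}$. The reduced system is diagonal, and $(u_N^k)_{l,i}=-b_i(1-q_i^k)$. Since $\sum_ib_i=0$, the residual is

$$r^k=\varepsilon\psi^k(0,g),\qquad \psi^k=q_1^k-4q_2^k+3q_3^k.$$

Lemma 2, applied once with $A(\mu)$ and once with $\mathbb X$, shows that replacing $A(\mu)$ by $\mathbb X$ in (2) and in the energy norm changes $|||e|||$ by at most an absolute factor. Write $\|w\|^2=\Delta t\sum_{k=1}^K|w^k|^2$ for scalar sequences. It remains to prove that, for $\lambda\ge1$, the solution of $\partial w+\lambda w=\psi$ with $w^0=0$ satisfies

$$E(w):=|w^K|^2+\lambda\|w\|^2\asymp\frac{\lambda}{\omega(\lambda+\omega)^2}.\tag{16}$$

*Estimates for the forcing.* We have $\partial q_i^k=-i\omega q_i^k$ and $\Delta t\sum_{k\ge1}q_i^{2k}\le1/(2\omega)$. The sequence

$$\Psi^k=-\omega^{-1}(q_1^k-2q_2^k+q_3^k)$$

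satisfies $\Psi^0=0$ and $\partial\Psi=\psi$. Moreover, $q_1^K\le(1+\omega t_f)^{-1}\le\omega^{-1}$. It follows that

$$\|\psi\|^2\le\frac C\omega,\qquad \|(\partial\psi^{k+1})_k\|^2\le C\omega,\qquad \|\Psi\|^2\le\frac C{\omega^3},\qquad |\Psi^K|\le\frac4{\omega^2}.\tag{17}$$

We also have $\|\psi\|^2\ge c/\omega$. To see this, put $x=\omega\Delta t\in(0,1]$. Then $K\ge1/x$, so

$$\omega\|\psi\|^2\ge x\sum_{1\le k\le1/x}|\psi^k|^2.$$

The right-hand side depends only on $x$. As $x\to0$, it tends to $\int_0^1(e^{-t}-4e^{-2t}+3e^{-3t})^2\,dt>0$. For $x$ bounded away from zero, its first term is bounded below, because

$$\psi^1=-\frac{2x}{(1+x)(1+2x)(1+3x)}.$$

*Upper bound in (16).* The scalar case of (4) gives $E(w)\le\|\psi\|^2/\lambda\le C/(\omega\lambda)$. The difference $\Psi-w$ solves the same equation with right-hand side $\lambda\Psi$, so $E(\Psi-w)\le\lambda\|\Psi\|^2$. By (17),

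$$E(w)\le2E(\Psi)+2E(\Psi-w)\le C\lambda/\omega^3.$$

The smaller of these two estimates gives the upper bound.

*Lower bound in (16).* Multiply the equation by $\psi^k$ and sum by parts:

$$\|\psi\|^2=w^K\psi^{K+1}+\Delta t\sum_{k=1}^Kw^k\big(\lambda\psi^k-\partial\psi^{k+1}\big).$$

Here $\psi^{K+1}$ is defined by the same formula as $\psi^k$, so $|\psi^{K+1}|\le8$. Using (17) and $\lambda+\omega\ge2\sqrt{\lambda\omega}$, we obtain

$$\frac c\omega\le\|\psi\|^2\le C\,E(w)^{1/2}\,\frac{\lambda+\omega}{\sqrt{\lambda\omega}}.$$

This proves (16). Summing over the atoms of $\nu$ gives (12). ∎

### A.2. Proof of Lemma 9

We use the following characterization of Stieltjes functions ([8], [9, Appendix]). Suppose that $F$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, is nonnegative on $(0,\infty)$, tends to zero as $z\to+\infty$, and satisfies $\operatorname{Im}F\le0$ in the upper half-plane. Then there is a positive measure $\nu$ on $[1,\infty)$ such that

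$$F(z)=\int\frac{d\nu(\lambda)}{\lambda-1+z}.\tag{18}$$

*Proof.* We modify $z^{-2/3}$ in a gap between the nodes $z_j=1+\sigma_j$, while preserving its Hermite data at all nodes.

*Step 1: Choice of the gap.* For $s\in[1,\kappa]$, put

$$x_0=\frac{s}{32\varrho},\qquad x_1=\frac s\varrho,\qquad x_2=s\varrho^2,\qquad x_3=32s\varrho^2.$$

We measure sets of values of $s$ by $ds/s$. The set for which some node lies in $[x_0,x_3]$ has measure at most

$$n(3\log\varrho+2\log32)\le\log\kappa-32n.$$

Its complement in $[1,\kappa]$ therefore has measure at least $32n$. Each node contributes at most $4$ to the integral of

$$\delta(s)=\sum_{z_j<x_0}(z_j/x_0)^{1/2}+\sum_{z_j>x_3}(x_3/z_j)^{1/2}.$$

We can thus fix $s$ such that $[x_0,x_3]$ contains no node and $\delta(s)\le1/8$.

*Step 2: An analytic cutoff.* Using principal square roots, define

$$v_j(z)=\begin{cases}\sqrt{1+x_0/z},&z_j<x_0,\\ \sqrt{1+z/x_3},&z_j>x_3,\end{cases}\qquad
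\Pi(z)=\prod_{j=1}^n\frac{v_j(z_j)-v_j(z)}{v_j(z_j)+v_j(z)}\cdot\frac{v_j(z_j)+1}{v_j(z_j)-1}.$$

The function $\Pi$ is holomorphic outside $(-\infty,-x_3]\cup[-x_0,0]$ and real on the rest of the real axis. It vanishes at the nodes, counted with multiplicity. Since $\operatorname{Re}v_j>0$, the first fraction in each factor has modulus at most one. Furthermore,

$$\prod_j\frac{v_j(z_j)-1}{v_j(z_j)+1}\ge1-2\sum_j\frac1{v_j(z_j)}\ge1-2\delta(s)\ge\frac34.$$

Hence $\Pi$ and each of its subproducts have modulus at most $4/3$.

The subproduct over $z_j<x_0$ is holomorphic for $|z|>x_0$ and equals one at infinity. The subproduct over $z_j>x_3$ is holomorphic for $|z|<x_3$ and equals one at zero. The Schwarz lemma, applied to each, gives

$$|1-\Pi(z)|\le C\big(x_0/|z|+|z|/x_3\big),\qquad x_0<|z|<x_3.$$

Set $\Phi=\Pi^2(2-\Pi^2)=1-(1-\Pi^2)^2$. This function vanishes at each node to at least twice its multiplicity. It satisfies $|\Phi|\le8$, it takes values in $[0,1]$ wherever $\Pi$ is real, and

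$$|1-\Phi(z)|\le C\big(x_0/|z|+|z|/x_3\big)^2,\qquad x_0<|z|<x_3.\tag{19}$$

If $s<\varrho$, then $x_0<1$ and no node lies below $x_0$. In that case, $\Phi$ is analytic with values in $[0,1]$ on all of $(-x_3,\infty)$.

*Step 3: The two measures.* With principal logarithms, let

$$V^+(z)=\tfrac23\log(z+x_1)-\log(z+s)+\tfrac13\log(z+x_2),$$

$$V^-(z)=\begin{cases}-\tfrac13\log(z+x_1)+\log(z+s\varrho)-\tfrac23\log(z+x_2),&s\ge\varrho,\\[2pt] \tfrac23\log z-\tfrac23\log(z+x_2),&s<\varrho.\end{cases}$$

Define

$$L^\pm(z)=-\tfrac23\log z+\Phi(z)V^\pm(z),\qquad F^\pm=\exp L^\pm,\qquad \xi^\pm(x)=-\tfrac1\pi\operatorname{Im}L^\pm(-x+\mathrm i0).$$

We claim that $0\le\xi^\pm\le1$ almost everywhere on $(0,\infty)$.

Wherever $\Phi(-x)\in[0,1]$, the values of $\operatorname{Im}V^\pm$ give $\xi^\pm=2/3$, except on the following intervals.

| Function | $\xi=\frac23(1-\Phi(-x))$ on | $\xi=1-\frac13(1-\Phi(-x))$ on |
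|---|---|---|
| $\xi^+$ | $(x_1,s)$ | $(s,x_2)$ |
| $\xi^-$, if $s\ge\varrho$ | $(s\varrho,x_2)$ | $(x_1,s\varrho)$ |
| $\xi^-$, if $s<\varrho$ | $(0,x_2)$ | no interval |

This proves the claim on $(x_0,x_3)$, and also on $(0,x_0)$ when $s<\varrho$.

In each $V^\pm$, the coefficients of the logarithms sum to zero and their absolute values sum to at most two. Since $|\log(1-t)|\le2t$ for $0\le t\le1/32$, we obtain $|V^\pm(-x+\mathrm i0)|\le1/8$ for $x>x_3$. The two three-term expressions also vanish at zero, because $x_1^{2/3}x_2^{1/3}=s$ and $x_1^{1/3}x_2^{2/3}=s\varrho$. They therefore satisfy the same estimate for $0<x<x_0$. On these remaining intervals, $|\xi^\pm-2/3|\le1/\pi<1/3$, and the claim follows.

Next, $\operatorname{Im}L^\pm$ is bounded in the upper half-plane. Indeed, $\Phi$ and $\operatorname{Im}V^\pm$ are bounded, and $\operatorname{Re}V^\pm$ is bounded away from its logarithmic singularities. Near each singularity, $\Phi$ is analytic and real on the axis, so $\operatorname{Im}\Phi=O(\operatorname{Im}z)$.

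Thus $\operatorname{Im}L^\pm$ is the Poisson integral of its boundary values, which vanish on the positive axis. In particular, $-\pi\le\operatorname{Im}L^\pm\le0$. The functions $F^\pm$ are positive on $(0,\infty)$ and tend to zero at infinity, so they have representations (18) with positive measures $\nu^\pm$.

The Poisson formula also shows that the holomorphic function

$$L^\pm(z)-\int_0^\infty\xi^\pm(x)\Big(\frac1{x+z}-\frac1{x+1}\Big)dx$$

has zero imaginary part and is therefore constant. Hence

$$\frac{(F^\pm)'(z)}{F^\pm(z)}=-\int_0^\infty\frac{\xi^\pm(x)}{(x+z)^2}\,dx.\tag{20}$$

The difference $F^\pm(z)-z^{-2/3}$ vanishes at each node to at least twice its multiplicity. By (13), (18), and partial fractions, $\nu^\pm$ and $\nu_0$ have the same integrals on $\mathcal R_n$.

*Step 4: Separation.* Denote the integrals in the second part of (14) by $I^\pm$. From (18) and (20),

$$I^\pm=F^\pm(s)+(s-1)(F^\pm)'(s)=F^\pm(s)\int_0^\infty\frac{s(1-\xi^\pm(x))+\xi^\pm(x)}{(x+s)^2}\,dx.\tag{21}$$

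By (19), $\Phi(s)=1+O(\varrho^{-2})$. Evaluating $V^\pm(s)$ then gives

$$F^+(s)\asymp s^{-2/3}\varrho^{2/3},\qquad F^-(s)\asymp\begin{cases}s^{-2/3}\varrho^{-1/3},&s\ge\varrho,\\ s^{-2/3}\varrho^{-4/3},&s<\varrho.\end{cases}\tag{22}$$

Since $\varrho\ge2$, we have $\xi^+\le2/3$ on $(s/2,s)$. The last integral in (21) is therefore at least $1/24$ for $\xi^+$, and

$$I^+\ge c\,s^{-2/3}\varrho^{2/3}.\tag{23}$$

We next show that

$$I^-\le C\,s^{-2/3}\varrho^{-4/3}.\tag{24}$$

If $s<\varrho$, this follows from $I^-\le F^-(s)$ and (22).

If $s\ge\varrho$, it suffices to bound the last integral in (21) by $C/\varrho$. The term $\xi^-$ in the numerator contributes at most $1/s\le1/\varrho$. The term $s(1-\xi^-)$ contributes at most $1/\varrho$ on each of $(0,x_1)$ and $(s\varrho,\infty)$. On the remaining interval, $1-\xi^-=(1-\Phi(-x))/3$, so (19) bounds its contribution by

$$C\int_{x_1}^{s\varrho}\Big(\frac{x_1^2}{x^2}+\frac{x^2}{x_2^2}\Big)\frac{s\,dx}{(x+s)^2}\le C\Big(\frac{x_1}s+\frac{s^2\varrho}{x_2^2}\Big)\le\frac C\varrho.$$

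This proves (24). Since $\nu^-\ne0$, we have $I^->0$, and (23) and (24) give the second part of (14).

Finally, $\lambda-1+s\le s\lambda$ for $\lambda,s\ge1$. Using (22) and $s,\varrho\le\kappa$, we conclude that

$$\int\frac{d\nu^\pm}\lambda\le sF^\pm(s)\le Cs^{1/3}\varrho^{2/3}\le C_1\kappa.$$

This is the first part of (14). ∎
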